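# Hybrid Post-Quantum Cryptosystem for Uncompressed Information: An Exact Threshold for ψ-Mixing Sources under Exponential Hardness of Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid cryptosystem mixes $\ell$ messages by a public code, encrypts some of the $\ell$ coded links, and leaves the other $w$ in the clear. The existing construction for non-uniform messages first compresses them, using the source statistics and a shared seed. We determine how much must be encrypted with no compression and no seed. The mixing matrix is uniformly random, the eavesdropper is computationally bounded, and we assume that decoding a random binary linear code is exponentially hard in the number of errors. First, for arbitrarily dependent messages, we prove security whenever the number of clear bits is below a *local rank* of the source by a linear margin. Second, for independent messages from a $\psi$-mixing source, such as a memoryless source or an irreducible aperiodic hidden Markov source, we find the exact threshold. Any $k$ messages are protected if $w<(\ell-k)d$, and linear algebra breaks the scheme if $w>(\ell-k)d$. Here $d$ is the dimension, per bit, of the affine hull of the source's support. It replaces the entropy rate, which can be arbitrarily smaller. Finally, we show that no source-independent linear mixing improves the local-rank bound. The main tool is an unconditional density theorem for distributions on the binary cube.

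## I. Introduction

We study post-quantum (PQ) secure communication of raw data over $\ell$ noiseless links. Alice mixes her messages by a public linear map and encrypts part of the result. Bob decrypts that part and inverts the map. A computationally bounded eavesdropper, Crypto-Eve, sees every link and may know the source distribution. We ask how many links can be left unencrypted.

Perfect secrecy requires as much key as the message has entropy [1]. Carleial and Hellman [2] observed that if messages need only be protected individually, they can serve as keys for one another. This idea led to weakly secure network coding [3], and then to the hybrid universal network coding cryptosystem (HUNCC) of Cohen et al. [4]. For uniform messages, HUNCC protects any $k$ of them while about $\ell-k$ links stay in the clear.

Tarnopolsky and Cohen [5] extended HUNCC to a known memoryless source. Their scheme, NU-HUNCC, makes the messages almost uniform by a polar source code with a shared seed [6]. Entropically secure ciphers [7], including those for unknown statistics [8], likewise either remove the redundancy of the source or pay for it in key. In these arguments the clear data is harmless for statistical reasons, so its length is limited by the entropy. Crypto-Eve's computational bound plays no role on the clear links.

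That bound should matter. The clear links carry a syndrome of the data, so attacking them is a decoding problem, or learning parity with noise (LPN), in which the data is the noise. The difficulty is that real data has memory and forbidden patterns. Arora and Ge [9] showed that forbidden patterns can make LPN easy when samples are plentiful. Golowich, Moitra and Rohatgi [10] proved hardness for weakly dependent noise in small independent batches, and asked for a general model allowing larger ones. Li, Mao and Zhou [11] enlarged the class of batch distributions, and Liu et al. [12] treated regular noise. These reductions rely on independence between blocks.

In this paper, we remove that independence and find the threshold. We use a uniformly random mixing matrix, encrypt a constant fraction of the data, and assume exponential hardness of decoding with ordinary Bernoulli noise. This kind of assumption is stronger than the polynomial hardness used in [10]. First, we prove security up to the local rank of the source, with no other restriction on dependence (Theorem 1). Second, for independent messages from a $\psi$-mixing source, we show that the threshold is $w=(\ell-k)d$, where $d$ is the affine dimension rate (Theorem 2). Every non-degenerate binary memoryless source, the model of [5], has $d=1$. Against Crypto-Eve it thus has the same threshold as uniform data. Finally, we give a converse for all source-independent linear mixing (Theorem 3).

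The new ingredient is Theorem 4. It shows that any set of noticeable probability under a source of high local rank is hit unusually often by an affine image of sparse Bernoulli noise. Its proof uses the area theorem for EXIT functions [13] and a comparison of two independent observations, as in [14]. It is related in spirit to decompositions of measures into near-product measures [15], [16]. The step from distinguishing to decoding is the known argument of [17], [18]. Obtaining semantic security from hardness on all large events follows [7], [19].

## II. System Model

Alice has $\ell$ messages of $n$ bits each. Their concatenation is $V\in\mathbb F_2^m$, where $m=\ell n$, and $V_{\mathcal K}$ denotes the messages indexed by $\mathcal K$. An invertible $m\times m$ binary matrix $G$ is public and independent of the source. Its last $q$ rows form $G_{\mathcal W}$, and the remaining rows form $G_{\mathcal C}$. Alice sends
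$$\big(\mathrm{Enc}(G_{\mathcal C}V),\;G_{\mathcal W}V\big).\tag{1}$$
Leaving $w$ links in the clear means $q=\lfloor wn\rfloor$. We allow non-integer $w$, since a link can be partly encrypted.

### A. Security against Crypto-Eve

Adversaries are non-uniform quantum circuits with classical inputs, outputs, advice and oracle queries. Everything below also holds with classical circuits throughout.

The public-key scheme $\mathrm{Enc}$ runs in time $\mathrm{poly}(m)$ and is IND-CCA1 secure. For an Eve of size $T$, we write $\epsilon_{\rm enc}$ for the best IND-CCA1 advantage of circuits of size $T\cdot\mathrm{poly}(m)$. It is negligible when $T$ is polynomial.

**Definition 1.** Let $S$ be side information, with $(V,S)$ independent of $G$ and of the keys. Eve receives the public key, $G$ and $S$, and may query a decryption oracle. She then loses the oracle, receives a challenge, and outputs a bit. Let $p_1(v,s)$ be her acceptance probability when $(V,S)=(v,s)$ and the challenge is (1). Let $p_0(s)$ be the same for the dummy challenge $(\mathrm{Enc}(0),U)$, with $U$ uniform in $\mathbb F_2^q$. Her advantage is
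$$\mathrm{Adv}=\mathbb E\,|p_1(V,S)-p_0(S)|.$$
The scheme is *$k$-secure* if $\mathrm{Adv}$ is negligible for every polynomial-size Eve and every $S=V_{\mathcal K}$ with $|\mathcal K|=k$.

This definition gives two guarantees. First, the dummy challenge is independent of $V$, so Eve cannot tell the true $V_{\mathcal K}$ from an independent copy. This is individual semantic security in the sense of [5], for efficient functions of $V_{\mathcal K}$, even ones chosen after seeing the challenge.

Second, every function $f$ of the *entire* data that is fixed in advance is hidden, even when $k=0$. Suppose Eve outputs a guess $\sigma$ for $f(V)$. For a uniform vector $y$, we have $\mathbf 1\{\sigma=f(v)\}=\mathbb E_y(-1)^{\langle y,\sigma+f(v)\rangle}$. Hence her success probabilities with the real and dummy challenges differ by at most twice the largest advantage of the tests $\langle y,\sigma\rangle$.

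### B. Hardness of Decoding

**Assumption 1.** For every $\rho\in(0,1)$ there is $\alpha>0$ such that the following holds for all large $N$, all $q\le(1-\rho)N$, and all $\tau\in[N^{-1/2},N^{-1/3}]$. Let $A_0\in\mathbb F_2^{q\times N}$ be uniform and $\mathbf e\sim\mathrm{Ber}(\tau)^N$. No circuit of size $2^{\alpha\tau N}$ recovers $\mathbf e$ from $(A_0,A_0\mathbf e)$ with probability greater than $2^{-\alpha\tau N}$.

This is the usual hardness estimate of code-based cryptography, with an unspecified constant in the exponent. Classical and quantum information-set decoding both cost $2^{\Omega(\tau N)}$ in this range [20], [21].

### C. Dimension of a Source

**Definition 2.** Fix $\beta\in(0,1]$ and a set $\mathcal X\subset\mathbb F_2^m$, called a *dictionary*. Let $\mu$ be a distribution on $\mathbb F_2^m$ and let $\mu(v)>0$. A move $x\in\mathcal X$ is *admissible at $v$* if $\mu(v+x)\ge\beta\mu(v)$. The *local rank* $\mathrm{rk}_\mu(v)$ is the dimension of the span of the admissible moves.

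The dictionary appears only in the analysis. Examples are the unit vectors, or all changes inside a short window. The admissible moves may depend on all of $v$.

Now let $(\xi_t)_{t\in\mathbb Z}$ be a stationary source with symbols in $\mathbb F_2^b$. Let $D_K$ be the dimension of the affine hull of the support of $\xi_1^K$. This sequence is subadditive, so the *affine dimension rate*
$$d=\lim_{K\to\infty}\frac{D_K}{bK}=\inf_K\frac{D_K}{bK}$$
exists. We also define
$$d^-=\sup_K\frac1{bK}\,\mathbb E\Big[\dim\operatorname{aff}\operatorname{supp}\ \mathbb P\big(\xi_1^K\in\cdot\mid \xi_t,\ t\notin[1,K]\big)\Big]\le d.$$

The source is *$\psi$-mixing* if $\mathbb P(\mathcal P\cap\mathcal F)/(\mathbb P(\mathcal P)\mathbb P(\mathcal F))\to1$ as $L\to\infty$, uniformly over non-null events $\mathcal P$ determined by $(\xi_t)_{t\le0}$ and $\mathcal F$ determined by $(\xi_t)_{t>L}$. Irreducible aperiodic finite Markov chains and their functions are $\psi$-mixing [22]. Forbidden patterns are allowed.

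## III. Hybrid Cryptosystem for Uncompressed Messages

This section specifies the scheme and states the main results.

*Mixing.* The matrix $G$ is drawn uniformly from the invertible matrices. Alice applies (1) to the raw data.

*Decoding at Bob.* Bob decrypts $G_{\mathcal C}V$ and multiplies $GV$ by $G^{-1}$. The source affects the scheme only through the choice of $q$.

Our first theorem covers general sources. We write $\mu_s$ for the law of $V$ given $S=s$.

**Theorem 1.** *Suppose Assumption 1 holds. Fix $\beta,\gamma\in(0,1]$, a constant $C$, and $1\le\lambda=\lambda(m)=o(\sqrt m/\log m)$. For all large $m$, the following holds for every pair $(V,S)$ and every dictionary of size at most $Cm$. If $q\le r-\gamma m$, then every Eve of size at most $2^\lambda$ has*
$$\mathrm{Adv}\le\epsilon_{\rm enc}+2^{-\lambda}+8\,\mathbb P\big(\mathrm{rk}_{\mu_S}(V)<r\big).$$

The proof is given in Sections IV and V.

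For example, suppose that flipping any one bit changes the probability of the data by at most a constant factor. Dependence within and between messages is otherwise arbitrary, and the source need not be efficiently samplable. Given $V_{\mathcal K}$, every unit vector outside $\mathcal K$ is admissible. Hence, for fixed $\ell$ and under Assumption 1, the scheme is $k$-secure for every $w<\ell-k$.

For stationary sources we obtain the following threshold.

**Theorem 2.** *Fix $0\le k<\ell$ and $0<w<\ell$, and let $n\to\infty$. Let the messages be independent, each consisting of $n/b$ consecutive symbols of a stationary ergodic source.*

1. *Under Assumption 1, if the source is $\psi$-mixing and $w<(\ell-k)d$, the scheme is $k$-secure.*
2. *Under Assumption 1, with no mixing condition, if $w<(\ell-k)d^-$, every polynomial-size Eve with $S=V_{\mathcal K}$, $|\mathcal K|=k$, has $\mathrm{Adv}\to0$.*
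3. *Unconditionally, if $w>(\ell-k)d$, a polynomial-size Eve has $\mathrm{Adv}\ge1-2^{-\Omega(n)}$. With error probability $2^{-\Omega(n)}$, she can check any given candidate for $V_{\mathcal K}$, and from the correct one she recovers all the messages.*

The proof is given in Appendix B.

**Remark 1.** Let $\bar H\le d$ be the entropy rate per bit. If the affine hull in the proof of part 3 is replaced by a typical set, an unbounded Eve succeeds as soon as $w>(\ell-k)\bar H$. Between the two thresholds, security is therefore purely computational.

For ten $\mathrm{Ber}(0.11)$ messages and $k=1$, the entropy allows about $4.5$ clear links, while Theorem 2 allows any $w<9$. As another example, take 8-bit ASCII text over the lower-case letters and the space, from any Markov chain with positive transitions. These 27 symbols span an affine space of dimension 6, so $d=3/4$. For $k=0$, the threshold is to encrypt one quarter of the data, whatever the letter statistics.

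**Remark 2.** The same $G$ and key can be used for many frames of $m$ bits. Replace the challenges by dummies one at a time, and include all other frames in $S$, so that Eve can simulate their challenges. The total advantage is at most the sum of the resulting bounds of Theorem 1.

The next theorem shows that no other linear code can improve the condition of Theorem 1 by a linear amount.

**Theorem 3.** *Let $G$ have any distribution on the invertible matrices, and let $0\le r<q$ be an integer. There are a source and a uniform message bit $S$ with $\mathrm{rk}_{\mu_S}(V)=r$ always, for the unit vectors and $\beta=1$, such that the following holds. From $G$ and the clear bits alone, a polynomial-size Eve computes $S$ with probability at least $(q-r)/(m-r)$, and otherwise reports failure.*

*Proof.* Order the columns of $G_{\mathcal W}$ at random. Let $a_j$ be the probability that the $j$-th column lies outside the span of its predecessors. By exchangeability, $a_j$ is non-increasing. Also $\sum_ja_j=q$, so $(m-r)a_{r+1}\ge q-r$.

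Hence there are a fixed set $I$ of $r$ positions and a position $i\notin I$ such that column $i$ lies outside the span of the columns in $I$ with at least the stated probability. Let $V$ be uniform on $I\cup\{i\}$ and zero elsewhere, and let $S$ be its $i$-th bit. On that event, a linear functional of $G_{\mathcal W}V$ equals $S$, and Gaussian elimination finds it. ∎

The last result is the tool behind Theorem 1. It uses no computational assumption.

**Theorem 4.** *Let $\mu$ be a distribution on $\mathbb F_2^m$, let the dictionary consist of $M$ vectors spanning $\mathbb F_2^m$, and let $\beta,\delta\in(0,1]$. Suppose that $\mu(\mathcal E)=\epsilon>0$ and $\mu\{v:\mathrm{rk}_\mu(v)<r\}\le\epsilon/8$. Let $1\le N\le r-\delta M$ and $0<\tau_1<\tau_2\le\beta\delta/32$. Then there are $\tau\in[\tau_1,\tau_2]$, $u\in\mathbb F_2^m$, and $B\in\mathbb F_2^{m\times N}$ of rank $N$ such that, for $\mathbf e\sim\mathrm{Ber}(\tau)^N$,*
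$$\mathbb P(u+B\mathbf e\in\mathcal E)\ \ge\ \frac14\,(M+1)^{-\lceil\log_2(8/\epsilon)\rceil}\exp\left(-\frac{768\,\tau M}{\beta\delta\sqrt{\ln(\tau_2/\tau_1)}}\right).\tag{2}$$

Any non-empty set can be hit with probability about $\exp(-\tau N)$, through the event $\mathbf e=0$. The point of (2) is that the coefficient of $\tau$ in the exponent tends to zero as the range of noise rates widens.

## IV. Bernoulli Noise inside an Arbitrary Source (Proof of Theorem 4)

From here on, entropy and divergence $\mathbb D$ are in nats, and $1_i$ is the $i$-th unit vector. The following lemma says that, at some scale, any distribution is nearly preserved by independent bit flips with suitable probabilities. It is proved in Appendix A.

**Lemma 1.** *Let $P$ be a distribution on $\mathbb F_2^M$ and let $0<\eta_1<\eta_2\le1/2$. There are $\eta\in[\eta_1,\eta_2]$, a pair $(Y,Y')$ with both marginals $P$, and functions $f_i:\operatorname{supp}P\to[0,1]$ with the following properties. Let $\pi_y$ be the law obtained from $y$ by flipping each bit $i$ independently with probability $\eta f_i(y)$. Then*
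$$\mathbb E\,\mathbb D(P_{Y'|Y}\,\|\,\pi_Y)\le\frac{6\eta M}{\sqrt{\ln(\eta_2/\eta_1)}},\tag{3}$$
*and for all $i$ and all $\beta',\theta>0$,*
$$\mathbb P\big(P(Y+1_i)\ge\beta'P(Y),\ f_i(Y)<\theta\big)\le2\theta/\beta'.\tag{4}$$

*Lifting and tilting.* Let the dictionary be $x_1,\dots,x_M$, and put $\Phi y=\sum_iy_ix_i$. Since $\Phi$ is onto, $\nu(y)=2^{m-M}\mu(\Phi y)$ is a distribution on $\mathbb F_2^M$. The set $\tilde{\mathcal E}=\Phi^{-1}(\mathcal E)$ has $\nu$-probability $\epsilon$.

Conditioning on $\tilde{\mathcal E}$ could destroy every admissible move. Instead, we tilt by the Hamming distance:
$$P(y)=Z^{-1}\,\nu(y)\,2^{-\mathrm{dist}(y,\tilde{\mathcal E})}.$$
The normalizing constant satisfies $Z\ge\epsilon$. Let $j=\lceil\log_2(8/\epsilon)\rceil$, and let $\mathcal E^+$ be the set of points within distance $j$ of $\tilde{\mathcal E}$. For $Y\sim P$,
$$\mathbb P(Y\notin\mathcal E^+)\le2^{-j}/\epsilon\le1/8,\qquad\mathbb P\big(\mathrm{rk}_\mu(\Phi Y)<r\big)\le1/8.$$
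One flip changes the distance by at most one. So if $x_i$ is admissible at $\Phi y$, then $P(y+1_i)\ge(\beta/2)P(y)$.

*Choosing a center.* Put $\theta=\beta\delta/16$ and $\omega=6/\sqrt{\ln(\tau_2/\tau_1)}$. Apply Lemma 1 with $\eta_1=\tau_1/\theta$ and $\eta_2=\tau_2/\theta\le1/2$, and set $\tau=\theta\eta$. Consider four conditions on $y$:

- (a) $\mathrm{rk}_\mu(\Phi y)\ge r$.
- (b) $\mathbb P(Y'\in\mathcal E^+\mid Y=y)\ge1/2$.
- (c) $\mathbb D(P_{Y'|Y=y}\|\pi_y)\le4\omega\eta M$.
- (d) At most $\delta M$ of the moves $x_i$ admissible at $\Phi y$ have $f_i(y)<\theta$.

Condition (a) fails with probability at most $1/8$. By Markov's inequality, each of the others fails with probability at most $1/4$. For (b) we use $Y'\sim P$, and for (c) we use (3). For (d), (4) bounds the expected number of such moves by $4\theta M/\beta=\delta M/4$. These probabilities sum to $7/8$, so some $y$ satisfies all four conditions.

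Apply the data processing inequality to the indicator of $\mathcal E^+$. Together with (b) and (c), it gives
$$4\omega\eta M\ge\tfrac12\ln\frac1{\pi_y(\mathcal E^+)}-\ln2,\qquad\text{so}\qquad\pi_y(\mathcal E^+)\ge\tfrac14\exp(-8\omega\eta M).\tag{5}$$

*Extracting the noise.* By (a) and (d), there is a set $F$ of $N$ indices such that the vectors $x_i$, $i\in F$, are linearly independent and satisfy $f_i(y)\ge\theta$. For $i\in F$, the flip probability $\eta f_i(y)$ lies in $[\tau,1/2]$. Such a flip is the sum of a $\mathrm{Ber}(\tau)$ bit and an independent $\mathrm{Ber}\big((\eta f_i(y)-\tau)/(1-2\tau)\big)$ bit. Thus $\pi_y$ is the law of $W+\tilde{\mathbf e}$, where $\tilde{\mathbf e}$ is i.i.d. $\mathrm{Ber}(\tau)$ on $F$, zero elsewhere, and independent of $W$.

The set $\mathcal E^+$ is a union of at most $(M+1)^j$ translates of $\tilde{\mathcal E}$. Fixing the best translate and the best value of $W$, we find $\tilde u$ with
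$$\mathbb P(\tilde u+\tilde{\mathbf e}\in\tilde{\mathcal E})\ge(M+1)^{-j}\pi_y(\mathcal E^+).$$
Let $u=\Phi\tilde u$, and let $B$ have columns $x_i$, $i\in F$. Substituting $\eta=16\tau/(\beta\delta)$ in (5) gives (2). ∎

## V. Reduction from Syndrome Decoding (Security Proof of Theorem 1)

We first turn a distinguisher into a decoder, by the argument of [17], [18]. We need it for each input separately.

We use the Goldreich–Levin theorem [23] in the following form. If a randomized procedure predicts $\langle x,v\rangle$ for uniform $x\in\mathbb F_2^m$ with probability at least $1/2+\epsilon$, then an algorithm that calls it and runs in time $(m/\epsilon)^{O(1)}$ outputs $v$ with probability at least $(\epsilon/m)^{O(1)}$. A quantum circuit with classical input and output is such a procedure.

**Lemma 2.** *Let $A\in\mathbb F_2^{q\times m}$ and $U\in\mathbb F_2^q$ be uniform and independent, with $q\le m$. For a circuit $\mathcal D$ of size $T$, put*
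$$\Delta(v)=\mathbb P(\mathcal D(A,Av)=1)-\mathbb P(\mathcal D(A,U)=1).$$
*For each $\epsilon\in(0,1/2]$ there is a circuit of size $T(m/\epsilon)^{O(1)}$ that, for every $v$ with $|\Delta(v)|\ge\epsilon$, recovers $v$ from $(A,Av)$ with probability at least $(\epsilon/m)^{O(1)}$.*

*Proof.* By guessing the sign, we may assume $\Delta(v)\ge\epsilon$. Given $(A,z)$ with $z=Av$ and a query $x$, draw uniform $a\in\mathbb F_2^q$ and $t\in\mathbb F_2$. Run $\mathcal D(A',z+ta)$ with $A'=A+ax^{\mathsf T}$. Answer $t$ if it accepts, and $1+t$ otherwise.

The matrix $A'$ is uniform and independent of $(a,t,x)$, and
$$z+ta=A'v+(t+\langle x,v\rangle)a.$$
So $\mathcal D$ sees a true syndrome when $t=\langle x,v\rangle$, and a uniform vector otherwise. The answer is therefore correct with probability $1/2+\Delta(v)/2$. For at least an $\epsilon/2$ fraction of the matrices $A$, it is correct with probability at least $1/2+\epsilon/4$. Now apply the Goldreich–Levin theorem. ∎

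We now prove Theorem 1. We may assume $r\le m$, since otherwise the bound is trivial. Add the unit vectors to the dictionary. This does not decrease any local rank, and the new size is $M\le(C+1)m$. Put $\epsilon=2^{-\lambda-2}$.

*Removing the encrypted links.* Fix $(v,s)$. Replacing $\mathrm{Enc}(G_{\mathcal C}v)$ by $\mathrm{Enc}(0)$ changes Eve's acceptance probability by at most $\epsilon_{\rm enc}$. Indeed, an IND-CCA1 adversary with $(v,s)$ as advice can draw $G$, forward Eve's queries, and compute $G_{\mathcal W}v$ itself.

Define $\mathcal D_s(A,z)$ as follows. It rejects if $A$ is not of full rank. Otherwise it completes $A$ to a uniform invertible $G$ with $G_{\mathcal W}=A$, up to sampling error $2^{-m}$. It then generates a key pair, answers the decryption queries, and runs Eve on the challenge $(\mathrm{Enc}(0),z)$.

A uniform $A$ fails to have full rank with probability at most $2^{q-m}\le2^{-\gamma m}$. So, with $\Delta_s$ defined from $\mathcal D_s$ as in Lemma 2, for large $m$,
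$$|p_1(v,s)-p_0(s)|\le\epsilon_{\rm enc}+2\epsilon+|\Delta_s(v)|.\tag{6}$$

*Bounding the set of exposed messages.* Let $\mathcal E_s=\{v:|\Delta_s(v)|\ge\epsilon\}$ and $\zeta_s=\mu_s\{v:\mathrm{rk}_{\mu_s}(v)<r\}$. We claim that
$$\mu_s(\mathcal E_s)\le\epsilon+8\zeta_s.\tag{7}$$
Suppose not. Set
$$\delta=\frac{\gamma}{2(C+1)},\qquad N=q+\lfloor\gamma m/2\rfloor,\qquad\tau_1=N^{-1/2},\qquad\tau_2=N^{-1/3}.$$
Then $N\le r-\delta M$. For large $m$ we also have $\gamma m/3\le N\le m$, $q\le(1-\gamma/3)N$, and $\tau_2\le\beta\delta/32$. So Theorem 4 applies to $\mu_s$ and $\mathcal E_s$, and gives $\tau$, $u$ and $B$.

Here $\tau N\ge\sqrt N$, $M=O(N)$, $\ln(\tau_2/\tau_1)=\frac16\ln N$, and $\lambda\log m=o(\sqrt N)$. Thus (2) becomes
$$\mathbb P(u+B\mathbf e\in\mathcal E_s)\ge2^{-o(\tau N)}.\tag{8}$$
The $o(\cdot)$ term depends only on $\beta,\gamma,C$ and $\lambda(\cdot)$.

We construct a decoder with $s,u,B$ as advice. On input $(A_0,A_0\mathbf e)$, it draws $A$ uniformly subject to $AB=A_0$. Since $B$ has full column rank, $A$ is uniform and independent of $\mathbf e$. The decoder computes
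$$Au+A_0\mathbf e=A(u+B\mathbf e),$$
runs the circuit of Lemma 2 to obtain a vector $v$, and solves $B\mathbf e=v+u$.

By (8) and Lemma 2, it succeeds with probability at least $2^{-o(\tau N)}(\epsilon/m)^{O(1)}=2^{-o(\tau N)}$. Its size is $2^{O(\lambda)}\mathrm{poly}(m)=2^{o(\tau N)}$. This contradicts Assumption 1 with $\rho=\gamma/3$, and proves (7).

Finally, (7) gives $\mathbb E[\,|\Delta_s(V)|\mid S=s\,]\le2\epsilon+8\zeta_s$. Averaging (6) yields $\mathrm{Adv}\le\epsilon_{\rm enc}+4\epsilon+8\,\mathbb E\zeta_S$, which is the stated bound. ∎

## VI. Conclusions and Future Work

Under exponential hardness of decoding, random linear mixing with partial encryption protects independent, uncompressed $\psi$-mixing messages up to the point where Gaussian elimination breaks it. Below that point, bias, memory and nonlinear constraints give Crypto-Eve only a negligible advantage. The proof also shows that a random syndrome is pseudorandom for any noise whose local rank exceeds the syndrome length by a linear margin.

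Unlike NU-HUNCC, the scheme gains no rate from compression, and above the entropy threshold it is not secure against an unbounded Eve. The results are asymptotic, and the exponent in (2) decays slowly.

Open directions include structured mixing matrices, a sublinear encrypted part, and a reduction from polynomial hardness. We also leave open the threshold for ergodic sources with $d^-<d$. The question of [10] about noise that is unpredictable only given its past remains open as well, since we have no local-rank bound for such noise.

## Appendix A: Approximation by Independent Flips (Proof of Lemma 1)

Let $h$ and $\mathbb D_b$ denote binary entropy and binary divergence. For $Y\sim P$, $R\subset[M]$ and $y\in\operatorname{supp}P$, define
$$f_i^R(y)=\mathbb P\big(Y_i\ne y_i\mid Y_j=y_j\text{ for all }j\notin R\cup\{i\}\big).$$
Let $R$ contain each index independently with probability $\eta$, independently of $Y$. The EXIT function
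$$g(\eta)=\frac1M\sum_i\mathbb E\,h(f_i^R(Y))=\frac1M\sum_i\mathbb E_R\,H\big(Y_i\mid Y_{(R\cup\{i\})^c}\big)$$
is a non-decreasing polynomial on $[0,1]$, with values in $[0,\ln2]$. Put $\bar g(\eta)=\eta^{-1}\int_0^\eta g\le g(\eta)$.

Adding an index $i\notin R$ to $R$ increases $H(Y_R\mid Y_{R^c})$ by $H(Y_i\mid Y_{(R\cup\{i\})^c})$. So the derivative of $\mathbb E_RH(Y_R\mid Y_{R^c})$ in $\eta$ is $Mg(\eta)$. This gives the area theorem
$$\mathbb E_R\,H(Y_R\mid Y_{R^c})=M\eta\,\bar g(\eta).\tag{9}$$

### A. Choice of the Scale

Let $\Gamma(\eta)=g(2\eta)-\bar g(\eta)\in[0,\ln2]$. Since $\bar g'=(g-\bar g)/\eta$,
$$\int_{\eta_1}^{\eta_2}\Gamma(\eta)\frac{d\eta}\eta=\int_{\eta_2}^{2\eta_2}g\,\frac{d\eta}\eta-\int_{\eta_1}^{2\eta_1}g\,\frac{d\eta}\eta+\bar g(\eta_2)-\bar g(\eta_1)\le(\ln2)^2+\ln2<1.2.$$
We may therefore fix $\eta\in[\eta_1,\eta_2]$ with $\Gamma=\Gamma(\eta)\le1.2/\ln(\eta_2/\eta_1)$.

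### B. The Coupling

Given $(Y,R)$, let $Y'$ agree with $Y$ outside $R$, and draw $Y'_R$ afresh from the conditional law of $Y_R$ given $Y_{R^c}$. Then $Y'\sim P$. Define $f_i(y)=\mathbb E_Rf_i^R(y)$.

Let $\pi_{y,R}$ flip each bit $i\in R$ of $y$ independently with probability $f_i(y)$. Then $\mathbb E_R\pi_{y,R}=\pi_y$, and
$$\mathbb D(P_{Y'|y,R}\|\pi_{y,R})=-H(Y_R\mid Y_{R^c}=y_{R^c})-\sum_{i\in R}\Big[f_i^R\ln f_i+(1-f_i^R)\ln(1-f_i)\Big].$$
The functions are evaluated at $y$, with $0\ln0=0$. The value $f_i^R(y)$ does not depend on whether $i\in R$. Averaging, and using convexity of the divergence and (9), we get
$$\mathbb E\,\mathbb D(P_{Y'|Y}\|\pi_Y)\le\eta\sum_i\mathbb E\,h(f_i(Y))-M\eta\,\bar g(\eta).\tag{10}$$

### C. Dependence on the Resampled Set

Let $\sigma_i^2(y)$ be the variance of $f_i^R(y)$ over $R$, and let $R'$ be an independent copy of $R$. Then
$$\begin{aligned}\mathbb E\sigma_i^2=\tfrac12\mathbb E\big(f_i^R-f_i^{R'}\big)^2&\overset{(a)}{\le}2\,\mathbb E\big(f_i^R-f_i^{R\cup R'}\big)^2\\&\overset{(b)}{\le}\mathbb E\,\mathbb D_b\big(f_i^R\,\|\,f_i^{R\cup R'}\big)\overset{(c)}{=}\mathbb E\,h(f_i^{R\cup R'})-\mathbb E\,h(f_i^R).\end{aligned}$$
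Here (a) uses $(x-y)^2\le2(x-z)^2+2(y-z)^2$ and symmetry, and (b) is Pinsker's inequality. In (c), for fixed $R,R'$, both sides equal $I(Y_i;Y_{(R\cup\{i\})^c}\mid Y_{(R\cup R'\cup\{i\})^c})$. The set $R\cup R'$ has density at most $2\eta$, so
$$\frac1M\sum_i\mathbb E\sigma_i^2\le g(2\eta)-g(\eta)\le\Gamma.\tag{11}$$

Next, let $X\in[0,1]$ have mean $f$ and standard deviation $\sigma\in(0,1/2]$. Let $\tilde f$ be the point of $[\sigma,1-\sigma]$ nearest to $f$. Bounding the divergence by the $\chi^2$-divergence gives
$$h(f)-\mathbb E h(X)=\mathbb E\,\mathbb D_b(X\|f)\le\mathbb E\,\mathbb D_b(X\|\tilde f)\le\frac{\mathbb E(X-\tilde f)^2}{\tilde f(1-\tilde f)}\le\frac{2\sigma^2}{\sigma/2}=4\sigma.$$
The bound $h(f)-\mathbb Eh(X)\le4\sigma$ also holds when $\sigma=0$.

Apply it to $X=f_i^R(y)$. By (11) and the Cauchy–Schwarz inequality, $\frac1M\sum_i\mathbb E\,h(f_i)\le g(\eta)+4\sqrt\Gamma$. The right side of (10) is therefore at most
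$$\eta M(\Gamma+4\sqrt\Gamma)\le5\eta M\sqrt\Gamma.$$
Since $5\sqrt{1.2}<6$, this proves (3).

### D. Lower Bound on the Flip Probabilities

Let $\mathcal Y_i=\{y\in\operatorname{supp}P:P(y+1_i)\ge\beta'P(y)\}$. Fix $R$, condition on $Y_{(R\cup\{i\})^c}$, and let $a_t$ be the conditional probability of $Y_i=t$.

Flipping bit $i$ is injective and preserves the conditioning. So the event $\{Y\in\mathcal Y_i,\ Y_i=t\}$ has conditional probability at most $a_{1-t}/\beta'$. On this event, $f_i^R(Y)=a_{1-t}>0$. Summing over $t$ gives
$$\mathbb E\big[\mathbf 1\{Y\in\mathcal Y_i\}/f_i^R(Y)\big]\le2/\beta'.$$
By Jensen's inequality, the same bound holds with $f_i$ in place of $f_i^R$. Markov's inequality now gives (4). ∎

## Appendix B: Threshold for Stationary Sources (Proof of Theorem 2)

Let $S=V_{\mathcal K}$. The messages are independent, so the admissibility of a move inside a message outside $\mathcal K$ depends only on that message and its law. Ranks contributed by disjoint windows add. In parts 1 and 2, the dictionary consists of all vectors supported on a window with a fixed number of symbols, so its size is $O(m)$. We apply Theorem 1 with $\lambda=m^{1/3}$.

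### A. ψ-Mixing Sources

Choose $L$ such that the ratio in the definition of $\psi$-mixing lies in $[1/2,2]$. Then choose $K$ with $w<(\ell-k)dK/(K+2L)$. Cut each message outside $\mathcal K$ into windows of $K+2L$ symbols, ignoring any remainder. Each window has a core of $K$ symbols between two margins of $L$ symbols.

Fix any possible value of the message, and one window. Let $\mathcal P$ and $\mathcal F$ be the events that the message takes these values before and after the window. For $y$ in the support of $\xi_1^K$, let $\mathcal I_y$ be the event that the core equals $y$. Then
$$\mathbb P(\mathcal P\cap\mathcal I_y\cap\mathcal F)\ge\tfrac14\mathbb P(\mathcal P)\mathbb P(\mathcal I_y)\mathbb P(\mathcal F)\ge\tfrac18\mathbb P(\mathcal I_y)\mathbb P(\mathcal P\cap\mathcal F).$$
The fixed message has probability at most $\mathbb P(\mathcal P\cap\mathcal F)$, and the margins can be filled in $2^{2bL}$ ways. So some move inside the window turns the core into $y$ and is admissible for
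$$\beta=2^{-2bL-3}\min_y\mathbb P(\mathcal I_y).$$

The projections of these moves onto the core span a space containing every difference $y+y'$. Hence the window contributes rank at least $D_K\ge bKd$. With probability one,
$$\mathrm{rk}_{\mu_S}(V)\ge(\ell-k)\,nd\,\frac K{K+2L}-O(1)\ge q+\gamma m$$
for some $\gamma>0$ and all large $n$. Theorem 1 gives part 1.

### B. Ergodic Sources

Let $Q_t$ be the conditional law of $\xi_{t+1}^{t+K}$ given all other symbols of the two-sided process. Let $\phi_t$ be the affine dimension of $\{y:Q_t(y)\ge2\beta\}$, or zero if this set is empty. By the definition of $d^-$ and monotone convergence, we can choose $K$ and then $\beta$ such that
$$w<(\ell-k)\,\mathbb E\phi_0/(bK).$$

Let $Q_t^{(n)}$ be the conditional law of the same window given only the other symbols of the message. Call $t$ *good* if $\max_y|Q_t^{(n)}(y)-Q_t(y)|\le\beta$. For a good $t$, replacing the window by any $y$ with $Q_t(y)\ge2\beta$ is admissible. So the window contributes rank at least $\phi_t$.

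Conditional expectation is an orthogonal projection. Together with martingale convergence and stationarity, this gives $\mathbb E(Q_t^{(n)}(y)-Q_t(y))^2\to0$, uniformly as the distance of the window from both ends of the message grows. Thus the expected number of indices that are not good is $o(n)$.

By the ergodic theorem, the sum of $\phi_t$ over good $t$ is $(n/b)\mathbb E\phi_0+o(n)$ in probability. Windows in one residue class modulo $K$ are disjoint, and some class carries at least a $1/K$ share of this sum. Hence, for some $\gamma>0$, we have $\mathrm{rk}_{\mu_S}(V)\ge q+\gamma m$ with probability tending to one. Theorem 1 gives part 2.

### C. The Linear Attack

For a candidate $s$, let $\mathcal A_s$ be the affine space of vectors that equal $s$ on $\mathcal K$ and whose other messages lie in the affine hull of the support. Its dimension is $D=(\ell-k)D_{n/b}$. Since $w>(\ell-k)d$, we have $q-D=\Omega(n)$.

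Eve holds a description of the affine hull as advice. By Gaussian elimination, she tests whether the clear part lies in $G_{\mathcal W}\mathcal A_s$. With $s=V_{\mathcal K}$, the real challenge always passes, while the dummy passes with probability at most $2^{D-q}$.

Moreover, $\mathbb P(G_{\mathcal W}x=0)\le2^{-q}$ for each $x\ne0$. So for any given $s$, except with probability $2^{D-q}$, no vector of $\mathcal A_s$ other than $V$ has the same clear part as $V$. A wrong candidate is therefore rejected, and for the correct one $V$ is the unique solution. This proves part 3. ∎
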